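# A Working Set Algorithm with a Near-Optimal Trade-off between Inexact Function Values and Constraint Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a nonconvex problem with $m$ inequality constraints, $L$-Lipschitz gradients and a feasible starting point with objective gap $\Delta$. Using the full Jacobian, an $\varepsilon$-Fritz John point is found with $O(mT)$ single function values and gradients, where $T=L\Delta/\varepsilon^2$. We determine the price of evaluating fewer gradients. Up to logarithmic factors, dividing their number by $\kappa\in[1,m^{1/3}]$ multiplies the required number of function values by $\kappa^{2/3}$, and no larger saving is possible. The upper bound is attained by a randomized feasible descent algorithm. The lower bound assumes high dimension, large $m$ and $T\gtrsim m^{1/3}$. It holds for all randomized algorithms if function values carry an arbitrarily small fixed error, and for exact values if the algorithm moves in the span of the gradients it has seen. Under the same conditions, if one gradient costs $p$ function values, the optimal total cost is $(mp^{2/5}+m^{2/3}p)T$ up to logarithmic factors.

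**Keywords** Constrained optimization, working set, method of feasible directions, oracle complexity, lower bound

## 0 Introduction

The subject of this paper is the cost of solving

$$
(\mathrm P)\qquad \min f(x)\quad\text{s.t.}\quad g_j(x)\le 0,\quad j\in I=\{1,\dots,m\}, \tag{0.1}
$$

where $f,g_j:R^n\to R$ are smooth and possibly nonconvex. The feasible set is written $X$. Equality constraints are added in Section 4.

The methods of feasible directions of Pironneau and Polak [2] and of Cawood and Kostreva [3] move from $x\in X$ along the solution of a direction finding subproblem (DFS)

$$
\min\ z+\tfrac12 d^{\mathrm T}Bd\quad\text{s.t.}\quad \nabla f(x)^{\mathrm T}d\le z,\quad g_j(x)+\nabla g_j(x)^{\mathrm T}d\le z,\quad j\in I. \tag{0.2}
$$

Jian, Wei, Zeng and Pan [1] replaced $I$ by a working set built from an identification function [4], and treated equalities by the semi-penalty of Mayne and Polak [5]. They proved global and superlinear convergence. The purpose of their working set is to lower the cost, but the saving is not quantified, and their multiplier estimate still uses every gradient. This raises a basic question: how many gradients can a working set save, and how many extra function values must be paid for them?

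Several related bounds are known. Li and Milz [6] proved an $O(\varepsilon^{-2})$ iteration bound for a feasible direction method that uses all gradients. This order is already necessary without constraints [7]. Tight bounds were recently obtained for averages of $m$ smooth functions [8] and for weakly convex functions [9]. For the maximum of $m$ convex Lipschitz functions, Carmon, Jambulapati, Jin and Sidford [10] showed that the term linear in $m$ is $m\varepsilon^{-2/3}$. The exponent $2/3$ also occurs in the matrix-vector complexity of matrix games [11–13]. These lower bounds count one kind of oracle call. We know of no earlier matching joint bound on values and gradients for (P).

Let $V$ be the total number of calls to single functions, and let $N\le V$ be the number of gradient calls among them. The main results are as follows:

- For $1\le\kappa\le\min\{m^{1/3},T\}$, a feasible descent algorithm succeeds with $N=\widetilde O(mT/\kappa)$ and $V=\widetilde O(mT\kappa^{2/3})$. It needs no constraint qualification and tolerates value errors up to $10^{-4}\varepsilon^2/L$ (Theorem 2.1).
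- For large $m$ and $T\gtrsim m^{1/3}$, budgets that work in every dimension must satisfy
$$N\gtrsim m^{2/3}T,\qquad V^3N^2\gtrsim (mT)^5/\ln^{5/2}m .$$
This holds for arbitrary algorithms under any fixed positive value error, and for span algorithms under exact values (Theorem 3.1).
- Under the same conditions, a method using all values and $w$ gradients per iteration needs $\widetilde\Theta\big(T\,[(m/w)^{2/5}+m^{2/3}/w]\big)$ iterations. So no working set of size $m^{1-c}$, with $c>0$ fixed, keeps the iteration count of the full Jacobian (Corollary 4.2).

Tildes hide powers of $\ln(mT)$.

Several ingredients are borrowed. Stored gradients come from variance reduction [14], sampling by dual weights from [15], and nested entropy projections from [16]. Removing heavy directions from a matrix and charging them to its Frobenius norm, with a dyadic decomposition, is an idea of [12, 13]. The lower bound uses the random rotation and soft projection of [7] and chains like those of [10]. The new difficulty there is that steep links of a chain cannot be made flat without destroying smoothness, so a gradient call always reveals them. We hide them among decoy chains and renew them periodically.

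## 1 Description of algorithm

Put $g_0=f$ and let $\mathcal S$ be the simplex of probability vectors $\mu=(\mu_0,\dots,\mu_m)$. We assume $m\ge2$ and $T=L\Delta/\varepsilon^2\ge1$.

**Assumption A1** The gradients of $g_0,\dots,g_m$ are $L$-Lipschitz on $R^n$. A point $x^0\in X$ with $f(x^0)-\inf_Xf\le\Delta$ is given.

**Assumption A2** A call specifies a point and one function. A *value call* returns its value with an error of at most $\delta$, which may depend on the earlier calls. A *gradient call* returns its exact gradient.

A point $x\in X$ is **$\varepsilon$-stationary**, or an $\varepsilon$-Fritz John point, if some $\mu\in\mathcal S$ satisfies

$$
\Big\|\sum_{j=0}^m\mu_j\nabla g_j(x)\Big\|\le\varepsilon,\qquad \sum_{j=1}^m\mu_j|g_j(x)|\le\varepsilon^2/L. \tag{1.1}
$$

By duality, this says up to constant factors that (0.2), with $B$ equal to $L$ times the identity, has optimal value at least $-\varepsilon^2/L$.

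A pair $(V,N)$ with $N\le V$ is **attainable** if in every dimension some randomized algorithm has the following property. For every problem and oracle satisfying A1–A2, it makes at most $V$ calls, at most $N$ of them gradient calls, and returns an $\varepsilon$-stationary point with probability at least $1/2$.

A **span algorithm** makes its calls, and returns its output, in $x^0$ plus the span of the gradients received so far. SQP methods with BFGS matrices started from the identity are of this type.

For $x\in X$, put $r=\varepsilon/(100L)$, $h_0=f-f(x)$, $h_j=g_j$ for $j\in I$, and

$$
a_j=\nabla g_j(x)/\varepsilon,\qquad \ell_j(u)=h_j(x)/(r\varepsilon)+a_j^{\mathrm T}u,\qquad 0\le j\le m .
$$

A *sweep at $u$* measures all the numbers $h_j(x+ru)/(r\varepsilon)$ by $O(m)$ value calls. Its result is written $\tilde\ell(u)$.

**Lemma 1.1** Suppose that A1–A2 hold with $\delta\le10^{-4}\varepsilon^2/L$, and let $\|u\|\le2$. Then

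(i) $\|\tilde\ell(u)-\ell(u)\|_\infty\le0.05$;

(ii) if $\max_j\ell_j(u)\le-0.15$, then $x+ru\in X$ and $f(x+ru)\le f(x)-\varepsilon^2/(1000L)$;

(iii) if $x$ is not $\varepsilon$-stationary, there is $u^*$ with $\|u^*\|\le1$ and $\max_j\ell_j(u^*)\le-1$.

**Proof** After division by $r\varepsilon$, the Taylor remainder is at most $2Lr/\varepsilon=0.02$ and the measurement error is at most $2\delta/(r\varepsilon)\le0.02$. This gives (i) and (ii). If (1.1) fails for every $\mu$, then $\min_{\|u\|\le1}\mu^{\mathrm T}\ell(u)<-1$ for every $\mu\in\mathcal S$. The minimax theorem gives (iii). ∎

Write $\mathrm{KL}(\mu\|\nu)=\sum_j\mu_j\ln(\mu_j/\nu_j)$. To *draw a working set from $\mu$* means to draw $b$ independent indices with law $\mu$ and evaluate their vectors $a_j$. Averages over a working set count repetitions.

**Algorithm**

**Step 0.** (*Initialization*) Choose an integer $1\le\kappa\le m^{1/3}$. With a large absolute constant $C_0$, set

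$$\Lambda=C_0\ln(mT),\qquad K=\Lambda^2\kappa^{2/3},\qquad \theta=K^{-1/2},\qquad b=\lceil K^2\rceil,\qquad k:=0.$$

**Step 1.** (*Storing gradients*) Let $\ell_j$ and $a_j$ refer to $x=x^k$. If $\kappa$ divides $k$, evaluate all $a_j$ and store them as $\bar a_j$. Write $e_j=a_j-\bar a_j$. Set $Y=R^n$, $\mathcal M=\mathcal S$ and $\mathcal V=\emptyset$, and sweep at $0$.

**Step 2.** (*Computing centres*) If $\mathcal M=\emptyset$, go to Step 6. If $Y$ misses the closed unit ball, or if at least $K\Lambda$ cuts have been made at $x^k$, return $x^k$. Otherwise let $\bar u$ be the point of least norm in $Y$ and $\bar\mu$ the point of largest entropy in $\mathcal M$. Sweep at $\bar u$.

**Step 3.** (*Improving the Jacobian model*) Draw a working set from $\bar\mu$ and let $\widehat\Sigma$ be its average of $e_je_j^{\mathrm T}$. Let $P$ always denote the orthogonal projector onto $\mathcal V^\perp$. While $\|P\widehat\Sigma P\|>K^2/\Lambda^2$, add a leading unit eigenvector $v$ of $P\widehat\Sigma P$ to $\mathcal V$ and sweep at $v$. Return $x^k$ if $|\mathcal V|$ ever exceeds $K$. Put

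$$\hat a_j=P\bar a_j+\sum_{v\in\mathcal V}\big(\tilde\ell_j(v)-\tilde\ell_j(0)\big)v,\qquad z_j=a_j-\hat a_j .$$

**Step 4.** (*Solving the DFS*) Draw a new working set from $\bar\mu$ and let $\hat z$ be its average of $z_j$. Find a saddle point $(d,\mu)$ and the value $\omega$ of

$$
\min_{\|d\|\le\theta}\ \max_{\mu\in\mathcal S,\ \mathrm{KL}(\mu\|\bar\mu)\le\theta^2}\ \mathcal L(d,\mu),\qquad \mathcal L(d,\mu)=\mu^{\mathrm T}\tilde\ell(\bar u)+\Big(\sum_j\mu_j\hat a_j+\hat z\Big)^{\mathrm T}d. \tag{1.2}
$$

**Step 5.** (*Making a cut*) If $\omega\le-0.5$, sweep at the *trial point* $\bar u+d$ and intersect $\mathcal M$ with

$$\{\nu:\ \nu^{\mathrm T}\tilde\ell(\bar u+d)\ge-0.2\}. \tag{1.3}$$

Otherwise draw a working set from $\mu$, let $\hat z'$ be its average of $z_j$, and intersect $Y$ with

$$\Big\{u:\ \mu^{\mathrm T}\tilde\ell(\bar u)+\Big(\sum_j\mu_j\hat a_j+\hat z'\Big)^{\mathrm T}(u-\bar u)\le-0.9\Big\}. \tag{1.4}$$

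Go to Step 2.

**Step 6.** (*Updating*) Find convex weights $\alpha_i$ on the trial points $u_i$ such that $\sum_i\alpha_i\tilde\ell_j(u_i)\le-0.2$ for all $j$. Set $x^{k+1}=x^k+r\sum_i\alpha_iu_i$ and $k:=k+1$, and go to Step 1.

**Remark 1** The weights in Step 6 exist by the minimax theorem, since $\mathcal M=\emptyset$. The vectors $e_j$ and $z_j$ are needed only for indices in a working set. Taking $d$ in the span of the $\hat a_j$ and $\hat z$ makes the method a span algorithm.

## 2 Global convergence and complexity

Throughout this section the hypotheses of Lemma 1.1 hold.

**Lemma 2.1** All iterates are feasible, $f(x^k)$ decreases, Step 6 is executed at most $1000T$ times, and $\|e_j\|\le\kappa$ throughout.

**Proof** The point $u=\sum_i\alpha_iu_i$ has $\|u\|\le2$. Since $\ell$ is affine, Lemma 1.1(i) gives $\max_j\ell_j(u)\le-0.15$, so Lemma 1.1(ii) applies. One iteration changes $a_j$ by at most $2rL/\varepsilon\le1$. ∎

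The next lemma shows that the dual centres at one iterate are all dominated by a single vector of small mass.

**Lemma 2.2** The centres $\bar\mu^0,\bar\mu^1,\dots$ computed at one iterate satisfy $\sum_j\max_t\bar\mu_j^t\le\Lambda^3$.

**Proof** The vector $\bar\mu^0$ is uniform, so $\Psi_t=\mathrm{KL}(\bar\mu^t\|\bar\mu^0)\le\ln(m+1)$. The sets $\mathcal M$ are closed, convex and decreasing. For $s<t$, the Hellinger bound and the Pythagorean inequality for entropy projections [17] give

$$
\big\|\sqrt{\bar\mu^t}-\sqrt{\bar\mu^s}\big\|^2\le\mathrm{KL}(\bar\mu^t\|\bar\mu^s)\le\Psi_t-\Psi_s, \tag{2.1}
$$

with square roots taken componentwise.

Let $h=\lceil\log_2(K\Lambda+2)\rceil\le\Lambda/2$, and extend the sequence constantly up to index $2^h$. Each interval $[0,t]$ with $t<2^h$ is a union of at most $h$ dyadic intervals. By the Cauchy–Schwarz inequality,

$$\max_t\bar\mu^t_j\le(h+1)\Big(\bar\mu_j^0+\sum_{[s,s']}\big(\sqrt{\bar\mu_j^{s'}}-\sqrt{\bar\mu_j^{s}}\big)^2\Big),$$

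where the sum runs over all dyadic intervals of lengths $1,2,\dots,2^{h-1}$. Sum over $j$. For each length, (2.1) telescopes. The total is at most $(h+1)(1+h\ln(m+1))\le\Lambda^3$. ∎

We use Bernstein's inequality in Hilbert space [18]. If $Z_1,\dots,Z_b$ are independent copies of $Z$, with $\|Z\|\le M$ and $\mathbb E\|Z\|^2\le\varsigma^2$, then with probability at least $1-2e^{-\Lambda}$,

$$
\Big\|\frac1b\sum_iZ_i-\mathbb EZ\Big\|\le4\Big(\varsigma\sqrt{\Lambda/b}+M\Lambda/b\Big). \tag{2.2}
$$

For $\varsigma\le M$, the right side is at most $8M\sqrt\Lambda/K$.

Suppose that $x^k$ is not $\varepsilon$-stationary, and fix $u^*$ as in Lemma 1.1(iii). Call a pass through Steps 2–5 *accurate* if (2.2) holds for each of the averages $\widehat\Sigma$ (in the Frobenius norm), $\hat z$, $\hat z'$ and $(u^*-\bar u)^{\mathrm T}\hat z'$ that occurs in it. Here $M$ and $\varsigma$ are the best constants conditional on the past. A pass is inaccurate with probability at most $8e^{-\Lambda}$.

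**Lemma 2.3** If $x^k$ is not $\varepsilon$-stationary and all passes at $x^k$ are accurate, then Step 6 is reached.

**Proof** We use $\kappa=K^{3/2}/\Lambda^3$, $K\ge\Lambda^2$, and that $\Lambda$ exceeds a large constant.

*The size of $\mathcal V$.* Put $\Sigma=\sum_j\bar\mu_je_je_j^{\mathrm T}$. By (2.2),

$$\|\widehat\Sigma-\Sigma\|\le8\kappa^2\sqrt\Lambda/K\le K^2/(2\Lambda^2).$$

So each vector $v$ has $\sum_j\bar\mu_j(e_j^{\mathrm T}v)^2\ge K^2/(2\Lambda^2)$ when it is added. The set $\mathcal V$ is orthonormal, so Lemma 2.2 gives

$$|\mathcal V|\frac{K^2}{2\Lambda^2}\le\sum_j\max_t\bar\mu_j^t\,\|e_j\|^2\le\Lambda^3\kappa^2 .$$

Thus $|\mathcal V|\le2K/\Lambda$, and the algorithm does not stop in Step 3.

*Accuracy of the model.* After Step 3 we have $\|P\Sigma P\|\le1.5K^2/\Lambda^2$. By Lemma 1.1(i), $\|z_j-Pe_j\|\le0.1\sqrt K\le0.1K/\Lambda$. Hence, for all $w$,

$$
\|z_j\|\le2K^{3/2}/\Lambda^2,\qquad \sum_j\bar\mu_j(z_j^{\mathrm T}w)^2\le2(K/\Lambda)^2\|w\|^2. \tag{2.3}
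$$

By (2.2),

$$
\theta\Big\|\hat z-\sum_j\bar\mu_jz_j\Big\|\le0.05,\qquad \theta\Big\|\hat z'-\sum_j\mu_jz_j\Big\|\le0.05 . \tag{2.4}
$$

Let $(d',\nu)$ be any feasible pair in (1.2), and put $\chi=\sqrt\nu-\sqrt{\bar\mu}$. Then $\|\chi\|\le\theta$ and $\nu_j-\bar\mu_j=2\chi_j\sqrt{\bar\mu_j}+\chi_j^2$. By (2.3),

$$\Big|\sum_j(\nu_j-\bar\mu_j)z_j^{\mathrm T}d'\Big|\le\frac{2\sqrt2\,\theta^2K}{\Lambda}+\frac{2\theta^3K^{3/2}}{\Lambda^2}\le0.05 .$$

Together with (2.4) and Lemma 1.1(i), this gives

$$|\mathcal L(d',\nu)-\nu^{\mathrm T}\ell(\bar u+d')|\le0.15. \tag{2.5}$$

*Case I: $\omega\le-0.5$.* By (2.5), every $\nu$ with $\mathrm{KL}(\nu\|\bar\mu)\le\theta^2$ has $\nu^{\mathrm T}\tilde\ell(\bar u+d)\le-0.3$, and so is removed by (1.3). By (2.1), either $\mathcal M$ becomes empty or $\Psi$ grows by at least $1/K$. This case occurs at most $K\ln(m+1)+1$ times.

*Case II: $\omega>-0.5$.* Put $w=u^*-\bar u$, so that $\|w\|\le2$. From $\mu_j\le2\bar\mu_j+2(\sqrt{\mu_j}-\sqrt{\bar\mu_j})^2$ and (2.3),

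$$\sum_j\mu_j(z_j^{\mathrm T}w)^2\le16K^2/\Lambda^2+32K^2/\Lambda^4\le25K^2/\Lambda^2 .$$

Then (2.2) yields

$$\Big|\Big(\hat z'-\sum_j\mu_jz_j\Big)^{\mathrm T}w\Big|\le\frac{20}{\sqrt\Lambda}+\frac{16}{\Lambda\sqrt K}\le0.05 .$$

So the left side of the inequality in (1.4) is at most $-0.9$ at $u^*$, and $u^*$ stays in $Y$. On the ball $\|u-\bar u\|\le\theta$ that left side is at least $-0.75$, by (2.4), (2.5) and Lemma 1.1(i). The ball is therefore removed, and $\|\bar u\|^2$ grows by at least $1/K$. Since $\|\bar u\|\le\|u^*\|\le1$, this case occurs at most $K$ times.

Fewer than $K\Lambda$ cuts are made in total, and $Y$ always meets the unit ball. So the algorithm does not stop in Step 2. ∎

**Theorem 2.1** Suppose that A1–A2 hold with $0\le\delta\le10^{-4}\varepsilon^2/L$. With probability at least $1-1/(mT)$ the algorithm returns an $\varepsilon$-stationary point. In every run it makes

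$$O\big(mT\kappa^{2/3}\Lambda^3\big)\ \text{value calls}\qquad\text{and}\qquad O\big(m+mT/\kappa+T\kappa^2\Lambda^7\big)\ \text{gradient calls}.$$

**Proof** By Lemma 2.1 there are $O(T)$ iterates. Each uses $O(K\Lambda)$ sweeps and $O(K\Lambda)$ working sets of size $b$. Step 1 adds $O(m+mT/\kappa)$ gradient calls. By Lemma 2.3, a wrong output requires an inaccurate pass. This has probability $O(TK\Lambda e^{-\Lambda})\le1/(mT)$. ∎

## 3 Optimality of the trade-off

This section constructs the hard problems, locates their stationary points, and bounds the speed at which they can be explored. The auxiliary notation of Sections 1–2 is not retained. Constants in $O(\cdot)$ are absolute.

Fix positive integers $J,K,E$ and put

$$D=JK,\qquad\kappa=K\sqrt D,\qquad q=\lceil\kappa\rceil,\qquad B=\lfloor m/(4K)\rfloor .$$

With a large absolute constant $\kappa_0$, assume

$$\kappa\ge\kappa_0,\qquad 4qD\le m,\qquad 80q\le2^J. \tag{3.1}$$

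Then $qJ\le B$ and $m/B\le8K$.

There are $E$ *epochs* $e=0,\dots,E-1$. Each has $qJ+B$ *chains*. Chain $b$ consists of the *nodes* $(b,1),\dots,(b,K)$, and the second index is the *level*. The predecessor and successor of a node $v$ in its chain are $v^-$ and $v^+$. The first $qJ$ chains form *stages* $t=1,\dots,q$ of $J$ chains each. The other $B$ chains are *decoys*. An epoch has at most $m/2$ nodes.

For each epoch choose, uniformly and independently,

- an injection $\pi_e$ from its nodes into $I$;
- a matrix $U_e$ with orthonormal columns in $R^{n_0}$, one column for each node.

The variables are $\zeta,\tau\in R$ and $x_e\in R^{n_0}$. Put $y^e=U_e^{\mathrm T}\psi(x_e)$. Here $\psi$ is a smooth radial map equal to the identity on the ball of radius $R_0=C_1\kappa$, with $\|\psi\|\le2R_0$, $\|\psi'\|\le1$ and $\|\psi''\|=O(1/R_0)$. The absolute constant $C_1$ is fixed in Lemma 3.2. We omit $e$ when the epoch is clear.

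Let $y_t\in R^D$ be the part of $y$ belonging to stage $t$, and put

$$\hat y=D^{-1/2}(1,\dots,1)^{\mathrm T},\qquad d_t=\|y_t-\hat y\|^2,\qquad d_0=0 .$$

Fix smooth monotone functions with values in $[0,1]$ as follows:

- $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$;
- $\gamma=1$ on $(-\infty,1/100]$ and $\gamma=0$ on $[1/9,\infty)$;
- $\eta=1$ on $(-\infty,1/9]$ and $\eta=0$ on $[1/4,\infty)$.

Let $\Gamma=\max\{8\|\gamma'\|_\infty,1600\exp(16)\}$. Define smooth $E$-periodic functions by

$$\alpha(\xi)=\chi(3\xi)\chi(3-3\xi),\qquad\beta(\xi)=1+\chi(3\xi-1)-\xi/E,\qquad0\le\xi\le E .$$

Then $0\le\beta\le2$, and $\beta'=-1/E$ wherever $\alpha\ne1$.

The *link* of a node $v$ is

$$
\phi_v=\begin{cases}2\kappa(y_{v^-}-y_v),&\text{if }v\text{ has level at least }2,\\ 2\big(0.9\gamma(d_{t-1})-\sqrt D\,y_v\big),&\text{if }v\text{ has level }1\text{ and lies in stage }t,\\ -2\sqrt D\,y_v,&\text{if }v\text{ has level }1\text{ and lies in a decoy}.\end{cases}
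$$

Let $h_j=\sum_e\alpha(\tau/q-e)\,\phi^e_{\pi_e^{-1}(j)}$, where a term is zero if $j$ is outside the range of $\pi_e$. At each point at most one epoch contributes, so $\max_jh_j\ge0$. Finally, put

$$
\Phi=\frac12\sum_e\|x_e\|^2+\sum_e\sum_{t=1}^q\Big[\beta(\tau/q-e)\big(1-\gamma(d_t^e)\big)-\Gamma\eta(d_t^e)\big(\exp(-d_t^e)+\exp(-d^e_{t-1})\big)\Big].
$$

The hard problem is

$$\min\ \zeta\quad\text{s.t.}\quad g_j=\Phi+h_j-\zeta\le0,\quad j\in I, \tag{3.2}$$

started from $\tau=0$, all $x_e=0$, and $\zeta=\Phi$. Since $\partial_\zeta g_j=-1$, it satisfies the Mangasarian–Fromovitz condition at every feasible point.

The variable $\tau$ acts as a clock that slowly switches on the steep links of one epoch. Within that epoch, a stage near $\hat y$ forces the next stage towards $\hat y$ through its chains.

**Lemma 3.1** Problem (3.2) satisfies A1 with an absolute constant $L=L_0\ge1$ and $\Delta=(2+2\Gamma)qE$.

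**Proof** Leave out the quadratic term and regard the functions as functions of $(\tau,y)$. The terms $\gamma(d_t)$, $\eta(d_t)$ and $\exp(-d_t)$ have bounded values, gradients and Hessians. Only neighbouring stages interact. So $\Phi$ has $y$-Hessian $O(1)$ and $y^e$-gradient $O(\sqrt q)$. For all epochs but one, $\beta'=-1/E$ and $\beta''=0$. Hence its second derivatives involving $\tau$ are $O(1)$.

On $\|y^e\|\le2R_0$, a link has value $O(\kappa^2)$, gradient $O(\kappa)$ and Hessian $O(1)$. The first two $\tau$-derivatives of its coefficient are $O(1/\kappa)$ and $O(1/\kappa^2)$. So $h_j$ has Hessian $O(1)$. Composition with $\psi$ adds a block diagonal term of norm $O(\kappa/R_0)$.

The initial objective value is at most $2qE$. On the feasible set, $\zeta\ge\Phi\ge-2\Gamma qE$. ∎

**Lemma 3.2** At a $(1/300)$-stationary point of (3.2), at least $qE/2$ stages have $d_t^e<1/9$.

**Proof** The $\zeta$-component of (1.1) gives $\sum_{j\ge1}\mu_j\ge1/3$. Normalize these multipliers to a probability vector $\lambda$ on $I$. With $\epsilon_0=0.01$ and $H=\max_jh_j\ge0$, feasibility and (1.1) give

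$$\Big\|\nabla\Phi+\sum_j\lambda_j\nabla h_j\Big\|\le\epsilon_0,\qquad\sum_j\lambda_jh_j\ge H-\epsilon_0. \tag{3.3}$$

The $x_e$-component of this gradient is $x_e+O(\kappa)$, with a constant independent of $C_1$. So $\|x_e\|<R_0$ if $C_1$ is large, and $\psi$ is locally the identity.

Consider the epoch $e=\lfloor\tau/q\rfloor\bmod E$, and put $a=\alpha(\tau/q-e)$. The contribution of stage $t$ to $\sum_j\lambda_jh_j$ has the form

$$H_t=p_t^{\mathrm T}\big(y_t-0.9\gamma(d_{t-1})\hat y\big),$$

where $p_t$ collects the linear coefficients of its links, weighted by $a\lambda$. The number $\nu_t=-p_t^{\mathrm T}\hat y$ is $2a$ times the total multiplier of its level-one links. Thus $\nu_t\ge0$ and $\sum_t\nu_t\le2$.

Applying $U_e^{\mathrm T}$ to the $x_e$-component in (3.3) gives

$$y_t+c_t(y_t-\hat y)+p_t=w_t,\qquad y_*+p_*=w_*,\qquad \|w_*\|^2+\sum_t\|w_t\|^2\le\epsilon_0^2 . \tag{3.4}$$

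Here $*$ denotes the decoy block, which contributes $H_*=p_*^{\mathrm T}y_*$. The number $c_t$ is twice the partial derivative of $\Phi+\sum_j\lambda_jh_j$ with respect to $d_t$. The only negative term in that derivative is $0.9\nu_{t+1}\gamma'(d_t)$, and it occurs only where $d_t\le1/9$. Since $\Gamma\ge8\|\gamma'\|_\infty$,

$$c_t\ge\Gamma\exp(-d_t)\big(\eta(d_t)+\eta(d_{t+1})\big)\ge0, \tag{3.5}$$

where terms with index $q+1$ are omitted.

Substituting (3.4) into $H_t$ and $H_*$ yields

$$H_t\le\nu_t\Big(0.9\gamma(d_{t-1})-\frac{c_t}{1+c_t}\Big)-\frac{\|p_t\|^2}{2(1+c_t)}+\frac{\|w_t\|^2}2,\qquad H_*\le\frac{\|w_*\|^2-\|p_*\|^2}2. \tag{3.6}$$

Summing and using (3.3), we get $|\sum_j\lambda_jh_j|\le2$, $\|p_*\|\le2$ and $\|p_t\|^2\le4(1+c_t)$. Then (3.4) gives

$$\|y_*\|\le3,\qquad d_t\le16/(1+c_t). \tag{3.7}$$

Call stage $t$ *on* if $d_t\le1/9$. In that case (3.5) and (3.7) give $c_t\ge1600$ and $d_t\le1/100$, and the same holds for stage $t-1$ if $t>1$. So the stages that are on form an initial segment.

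*We claim that all stages of this epoch are on if $a=1$.* Otherwise let $t$ be the first that is not. For every other stage, the first term in (3.6) is nonpositive. So $v=y_t-0.9\hat y$ satisfies

$$p_t^{\mathrm T}v=H_t\ge H-2\epsilon_0 .$$

All links of the epoch are at most $H$. Following each chain from level one shows that every coordinate of $v$ is at least $-H/\sqrt D$. Therefore $y_t^{\mathrm T}v\ge\|v\|^2-H$. Also $(y_t-\hat y)^{\mathrm T}v\ge d_t-0.1\sqrt{d_t}>0$. Multiplying (3.4) by $v$ now gives

$$\|v\|^2\le2\epsilon_0+\epsilon_0\|v\| .$$

Hence $\|v\|\le0.15$ and $\sqrt{d_t}\le0.25$, a contradiction.

By the claim, every epoch with $\beta'\ne-1/E$ has all its terms $1-\gamma(d_t)$ equal to zero. Consequently

$$\partial_\tau\Phi=-\frac1{qE}\sum_{e',t}\big(1-\gamma(d_t^{e'})\big).$$

Write $\sum_j\lambda_jh_j=aZ$, where $Z=\sum_v\lambda_{\pi_e(v)}\phi_v$. We have $a|Z|\le2$, and $|Z|\le20\kappa$ by (3.7). Since $\alpha\ge0$ on $R$, we also have $\alpha'^2\le2\|\alpha''\|_\infty\alpha$. Thus the $\tau$-derivative of $aZ$ is $O(\kappa^{-1/2})$, which is at most $1/4$ in absolute value if $\kappa_0$ is large. Now (3.3) gives $|\partial_\tau\Phi|\le1/2$, which proves the lemma. ∎

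We next describe a *masked run* of an algorithm with budget $(V,N)$. The algorithm is extended arbitrarily, within its budget, to inconsistent answers. Put $\rho=10^{-6}$.

Each call is charged to the epoch $\lfloor\tau/q\rfloor\bmod E$ of its point. *Time* in an epoch counts the calls charged to it. At first all nodes are unknown and stage 1 of each epoch is *open*. A call has the following effects on its epoch, in this order.

- **R1.** A gradient call for $g_{\pi(v)}$ makes $v$ known, and also $v^-$ if it exists.
- **R2.** A level on which R1 has made at least $B/2$ nodes known is *filled*: all its nodes become known.
- **R3.** The epoch is *lost* if (a) it has received more than $\rho m$ gradient calls, or (b) a stage not yet opened has at least $D/2$ known nodes. All its nodes then become known and all its stages count as released.
- **R4.** If the open stage has at least $D/2$ known nodes, it is *released*: all its nodes become known, and the next stage opens.

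The call is then answered from the *masked problem*. This is (3.2) with the columns of unknown nodes replaced by zero, and with $\gamma(d_t)$ and $\eta(d_t)$ replaced by zero for unreleased stages.

Before an epoch is lost, R1 makes at most $2\rho m$ of its nodes known. So the number of filled levels is at most

$$4\rho m/B\le32\rho K. \tag{3.8}$$

**Lemma 3.3** Suppose that $\delta>0$ and $n_0$ is large, or that $\delta=0$ and the algorithm is a span algorithm. There is an oracle satisfying A2 such that, with probability at least $0.9$, the true run equals the masked run and every unreleased stage has $d_t>1/4$ at the output.

**Proof** First let $\delta>0$, and put $\vartheta=\min\{0.1/\sqrt D,\ \delta/(4\kappa)\}$. The masked run does not use unknown columns. Conditional on its past, each unknown column $u$ is therefore uniform on the unit sphere orthogonal to the known columns of its epoch. At the next point of the run,

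$$\mathbb E\big(u^{\mathrm T}\psi(x_e)\big)^2\le4R_0^2/(n_0-m).$$

Take $n_0\ge m+40R_0^2(V+1)mE/\vartheta^2$. With probability at least $0.9$, all unknown nodes then have $|y_v|\le\vartheta$ at every call and at the output.

On this event, an unreleased stage has more than $D/2$ unknown nodes, so $d_t\ge0.81/2>1/4$. The masked factors $\gamma(d_t)$ and $\eta(d_t)$ thus vanish in a neighbourhood of the point. By R1, masked gradients are exact. Masked values are in error by at most $4\kappa\vartheta\le\delta$. Let the oracle return the masked value whenever it is within $\delta$ of the true one, and the true value otherwise.

For a span algorithm, induction shows that each $x_e$ lies in the span of the known columns, because $\psi$ is radial. The same argument then applies with $\vartheta=0$. ∎

Fix an epoch and a stage $t$. The *$t$-run* is the masked run with three changes in that epoch: stage $t$ is never released, R3(b) is dropped, and the run ends just before a call that would trigger R3(a). It agrees with the masked run until stage $t$ is released or the epoch is lost.

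Let $\sigma(v)\le\infty$ be the time at which $v$ becomes known in the $t$-run. A node $v$ of stage $t$ with $\sigma(v)<\infty$ is

- *early* if, after the call at time $\sigma(v)$, its stage is still unopened or a lower node of its chain is still unknown;
- *fast* if it has level at least 2, it first becomes known through a gradient call for $g_{\pi(v)}$, and $\sigma(v)\le\sigma(v^-)+\rho m$.

**Lemma 3.4** (i) An epoch is lost through R3(b), without R3(a) applying, with probability at most $q2^{-J}$.

(ii) The expected number of early nodes in a chain of a stage is at most $96\rho K$.

(iii) A node of a stage is fast with probability at most $4\rho$.

**Proof** (i) Suppose that stage $t\ge2$ triggers such a loss. Then it also reaches $D/2$ known nodes in the $(t-1)$-run. In that run it never opens, so its chains and the decoys enter the rules and the answers in the same way. They are therefore exchangeable.

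Call one of these $B+J$ chains *heavy* if at least $K/4$ of its nodes become known. By (3.8), at least $K/8$ of those nodes come from R1. So at most $16\rho m/K\le128\rho B$ chains are heavy. A stage with $D/2$ known nodes has at least $J/4$ heavy chains. This has probability at most $2^J(128\rho)^{J/4}\le2^{-J}$. Sum over $t$.

(ii) Let $b$ be a chain of stage $t$, and work in the $t$-run. Let $F(s)=0$ if the stage is unopened after time $s$. Otherwise let $F(s)$ be the lowest unknown level of $b$, or $K+1$ if there is none.

For a decoy $b'$ and $0\le i<K$, let $\mathcal A(s,i,b')$ be the event that $F(s)=i$ and that $(b',i)$ is unknown after time $s$. The second condition is omitted for $i=0$. If $F(s)=i$, this event holds for at least $B/2$ decoys, since for $i\ge1$ level $i$ is not filled.

Exchange the constraint indices and the columns of $(b,l)$ and $(b',l)$ for all $l>i$. This is a measure-preserving involution of the random data. On $\mathcal A(s,i,b')$ it changes no masked problem up to time $s$. Indeed, for $i\ge1$ both tails hang from unknown nodes, whose columns are masked. For $i=0$ the factor $\gamma(d_{t-1})$ is masked.

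By induction on the calls, the two runs therefore agree through time $s$, with the tails exchanged. In particular, the involution preserves $\mathcal A(s,i,b')$. Hence, for $l>i$,

$$
\begin{aligned}
\frac B2\,\mathbb P\big[F(s)=i,\ \sigma(b,l)=s\big]&\le\sum_{b'}\mathbb P\big[\mathcal A(s,i,b'),\ \sigma(b,l)=s\big]\\
&=\sum_{b'}\mathbb P\big[\mathcal A(s,i,b'),\ \sigma(b',l)=s\big].
\end{aligned}
$$

Sum over $s$, $l$ and $i<l$. The left side becomes $B/2$ times the expected number of early nodes of $b$. The right side is at most the expected number of known decoy nodes, which is at most $6\rho m$ by (3.8). This gives the bound $12\rho m/B\le96\rho K$.

(iii) Condition on all random choices except $\pi(v)$. It is then uniform on at least $m/2$ indices. Consider the $t$-run in which no constraint carries the link of $v$. List the indices of its gradient calls in this epoch, and of its calls at times in $(\sigma(v^-),\sigma(v^-)+\rho m]$. The list has at most $2\rho m$ entries and does not depend on $\pi(v)$.

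Suppose that $v$ is fast. Take the first call for $g_{\pi(v)}$ in this epoch that is a gradient call or is made after $v^-$ became known. It occurs by time $\sigma(v)$. At all earlier calls for this constraint in the epoch, the masked link of $v$ was zero. So the two runs agree up to that call, and $\pi(v)$ is on the list. This has probability at most $4\rho$. ∎

**Lemma 3.5** Under the hypotheses of Lemma 3.3, suppose that the algorithm returns a $(1/300)$-stationary point of (3.2) with probability at least $1/2$, and that $N\le\rho mE/8$. Then

(i) $N\ge JqE/8$ if $K=1$;

(ii) $V\ge\rho mKqE/16$ if $K\ge20$.

**Proof** By Lemmas 3.3 and 3.4, (3.1) and Markov's inequality, each of the following fails with probability at most $0.1$:

- the conclusion of Lemma 3.3 holds;
- at most $E/8$ epochs are lost through R3(b) alone;
- the numbers of early and fast nodes, over all stages, add up to at most $1000\rho DqE$.

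Fix a successful outcome for which all three hold. At most $E/8$ epochs are lost through R3(a). By Lemma 3.2, at least $qE/2$ stages are released. So at least $qE/4$ stages are released in epochs that are never lost. Each has at least $D/2$ nodes known through R1 or R2 just before its release. Let $\mathcal N$ be the set of these nodes, so that $|\mathcal N|\ge DqE/8$.

If $K=1$, no level is filled in these epochs, and a gradient call makes at most one node known. This proves (i).

Let $K\ge20$. Remove from $\mathcal N$ the nodes on level one or on a filled level. Also remove every $v$ for which one of $v^-,v,v^+$ is early or fast. At most

$$(1/K+32\rho+3000\rho)DqE\le DqE/16$$

nodes are removed.

Let $v$ be a remaining node. It did not become known through a call for $g_{\pi(v^+)}$, since $v^+$ would then be early or fast. So it became known through its own constraint. It is not fast, so the interval $(\sigma(v^-),\sigma(v)]$ has length greater than $\rho m$.

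Since $v^-$ is not early, this interval starts only once the stage is open and all lower nodes of the chain are known. It ends by the release of the stage. Thus intervals from one chain are disjoint, and so are intervals from different stages of one epoch. Each call therefore lies in at most $J$ intervals. It follows that $JV\ge\rho m\,DqE/16$, which is (ii). ∎

**Theorem 3.1** There are absolute constants $c,C>0$ with the following property. Let $m\ge C$ and $T\ge Cm^{1/3}$. Suppose that $(V,N)$ is attainable for some $\delta>0$, or is attainable by span algorithms for $\delta=0$. Then

$$N\ge c\,m^{2/3}T\qquad\text{and}\qquad V^3N^2\ge c\,\frac{(mT)^5}{\ln^{5/2}m}. \tag{3.9}$$

**Proof** Rescaling the variables and the function values preserves $T$ and (1.1). So we may assume $L=L_0$ and $\varepsilon=1/300$. By Lemma 3.1, there is an absolute constant $C_2$ such that (3.2) is admissible for $E=\lfloor T/(C_2q)\rfloor$. Both choices below have $q\le m^{1/3}$. For $C\ge C_2$ this gives $E\ge1$ and $qE\ge T/(2C_2)$.

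First take $K=1$ and $J=\lfloor(m/8)^{2/3}\rfloor$. Condition (3.1) holds for large $m$. By Lemma 3.5(i),

$$N\ge\min\{\rho mE/8,\ JqE/8\}\ge c_1m^{2/3}T$$

for an absolute constant $c_1>0$.

Next put $\varkappa=mT/N\le m^{1/3}/c_1$. For a small absolute constant $c_2>0$, take

$$J=\lceil\log_2m\rceil,\qquad K=\big\lfloor(c_2\varkappa/\sqrt J)^{2/3}\big\rfloor .$$

If $K<20$, then $\varkappa=O(\sqrt J)$, and (3.9) follows from $V^3N^2\ge N^5$.

If $K\ge20$, then $\sqrt J\le\kappa\le c_2\varkappa$. For small $c_2$ we have $4qD\le8\kappa^3\le m$, and hence $80q\le m\le2^J$. So (3.1) holds. For small $c_2$ we also have

$$\frac{\rho mE}8\ge\frac{\rho mT}{32C_2c_2\varkappa}\ge N .$$

Lemma 3.5(ii) gives $V\ge c_3mT\varkappa^{2/3}J^{-1/3}$ for an absolute constant $c_3>0$. That is, $V^3N^2\ge c_3^3(mT)^5/J$. ∎

**Remark 2** For $\delta>0$ the dimension used is polynomial in $m$, $T$, $V$ and $\varepsilon^2/(L\delta)$. Theorem 3.1 makes no claim about algorithms that both receive exact values and leave the span of their gradients. Such algorithms can use differences along random directions to estimate inner products between gradients they have never evaluated, so Lemma 3.3 does not apply to them.

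## 4 Total cost and general constraints

In the two corollaries, $m$ and $T$ are as in Theorem 3.1 and the dimension is unrestricted. Either $0<\delta\le10^{-4}\varepsilon^2/L$, or $\delta=0$ and only span algorithms are allowed.

**Corollary 4.1** If a value call costs $1$ and a gradient call costs $p\ge1$, then the least worst-case cost of finding an $\varepsilon$-stationary point with probability $1/2$ is

$$\widetilde\Theta\big((mp^{2/5}+m^{2/3}p)\,T\big).$$

**Proof** A cost bound $W$ makes $(W,W/p)$ attainable, so (3.9) gives the lower bound. For the upper bound, apply Theorem 2.1 with $\kappa=\lfloor\min\{p^{3/5},m^{1/3}\}\rfloor$. ∎

The corresponding bound for the full Jacobian is $O(mpT)$.

**Corollary 4.2** Let one iteration consist of evaluating, at one point, all function values and at most $w$ gradients, where $1\le w\le m$. The least worst-case number of iterations needed to find an $\varepsilon$-stationary point with probability $1/2$ is

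$$\widetilde\Theta\Big(\big[(m/w)^{2/5}+m^{2/3}/w\big]\,T\Big).$$

**Proof** If $S$ iterations suffice, then $(3mS,wS)$ is attainable, and (3.9) applies. Conversely, run the algorithm with $\kappa=\lfloor\min\{(m/w)^{3/5},m^{1/3}\}\rfloor$. Count each sweep as an iteration, and split each batch of gradient calls into groups of at most $w$. ∎

Finally, consider the general problem of [1]. There $I=I_1\cup I_2$, and the constraints indexed by $I_2\ne\emptyset$ are equalities. Put $X^+=\{x:g_j(x)\le0,\ j\in I\}$. We use a uniform regularity condition.

**Assumption A3** There are $G\ge\varsigma>0$ such that, for all $x\in X^+$, we have $\|\nabla f(x)\|\le G$ and

$$\Big\|\sum_{j\in I}\nu_j\nabla g_j(x)\Big\|+\frac L\varsigma\sum_{j\in I_1}\nu_j|g_j(x)|\ge\varsigma\|\nu\|_1\quad\text{whenever }\nu_j\ge0\text{ for all }j\in I_1 .$$

With $c=32G/\varsigma$, consider the following max-type version of the semi-penalty problem of [5]:

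$$(\mathrm P_c)\qquad\min\ f(x)/c+\varsigma s\quad\text{s.t.}\quad g_j(x)\le0\ \ (j\in I),\qquad-g_j(x)-\varsigma s\le0\ \ (j\in I_2).$$

It has at most $2m$ constraints. Suppose that the original gradients are $L$-Lipschitz, $f$ is bounded below on $X^+$, and a feasible pair $(x^0,s^0)$ is given. Then Theorem 2.1 applies to $(\mathrm P_c)$ with $\Delta=(f(x^0)-\inf_{X^+}f)/c+\varsigma s^0$. The next result turns its output into an approximate KKT point of the general problem.

**Theorem 4.1** Suppose that A3 holds, $\varepsilon\le\varsigma/32$, and $(x,s)$ is $\varepsilon$-stationary for $(\mathrm P_c)$. Then there is $\lambda$, nonnegative on $I_1$, such that

$$\Big\|\nabla f(x)+\sum_{j\in I}\lambda_j\nabla g_j(x)\Big\|\le4c\varepsilon,\qquad\sum_{j\in I_1}\lambda_j|g_j(x)|\le\frac{4c\varepsilon^2}L,\qquad\max_{j\in I_2}|g_j(x)|\le\frac{8\varepsilon^2}L .$$

**Proof** Let $\mu_0,\mu_j,\mu_j'$ be the multipliers in (1.1) of the objective and of the two groups of constraints. Set $\mu'_j=0$ on $I_1$, $\nu_j=\mu_j-\mu'_j$ and $S=\sum_j\mu_j'$. By A3,

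$$\varsigma\|\nu\|_1\le\varepsilon+G/c+\varepsilon^2/\varsigma\le\varsigma/8 .$$

The $s$-component of (1.1) gives $|\mu_0-S|\le1/32$. Since $1\le\mu_0+2S+1/8$, we obtain $S\ge9/32$ and $\mu_0\ge1/4$. So $\lambda=c\nu/\mu_0$ satisfies the first two bounds.

Moreover, $\sum_{j\in I_2}\min\{\mu_j,\mu_j'\}\ge S-1/8\ge1/8$. For each $j\in I_2$, the slacks of its two constraints add up to $\varsigma s$. The second inequality in (1.1) therefore gives $\varsigma s\le8\varepsilon^2/L$. Since $|g_j(x)|\le\varsigma s$ on $I_2$, the last bound follows. ∎

**Remark 3** All bounds count oracle calls only, and the convex subproblems are taken to be solved exactly. The constants have not been optimized, and no numerical experiments are reported.

## References

[1] Jian J B, Wei X P, Zeng H J, Pan H Q. A norm-relaxed algorithm with identification function for general constrained optimization[J]. *Operations Research Transactions*, 2011.

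[2] Pironneau O, Polak E. Rate of convergence of a class of methods of feasible directions[J]. *SIAM Journal on Numerical Analysis*, 1973, **10**: 161-174.

[3] Cawood M E, Kostreva M M. Norm-relaxed method of feasible directions for solving nonlinear programming problems[J]. *Journal of Optimization Theory and Applications*, 1994, **83**: 311-320.

[4] Facchinei F, Fischer A, Kanzow C. On the accurate identification of active constraints[J]. *SIAM Journal on Optimization*, 1998, **9**: 14-32.

[5] Mayne D Q, Polak E. Feasible directions algorithms for optimization problems with equality and inequality constraints[J]. *Mathematical Programming*, 1976, **11**: 67-80.

[6] Li D, Milz J. A feasible-direction-type method for nonconvex optimization with infeasible starts. arXiv:2610.38842, 2026.

[7] Carmon Y, Duchi J C, Hinder O, Sidford A. Lower bounds for finding stationary points I[J]. *Mathematical Programming*, 2020, **184**: 71-120.

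[8] Peng Y, Tang Z, Jia W. Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

[9] Li J, Pan S. Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246, 2026.

[10] Carmon Y, Jambulapati A, Jin Y, Sidford A. Thinking inside the ball: near-optimal minimization of the maximal loss[C]. *COLT*, 2021. arXiv:2105.01778.

[11] Kornowski G, Shamir O. The oracle complexity of simplex-based matrix games: linear separability and Nash equilibria[C]. *COLT*, 2025.

[12] Karmarkar I, O'Carroll L, Sidford A. Solving zero-sum games with fewer matrix-vector products[C]. *FOCS*, 2025.

[13] Karmarkar I, O'Carroll L, Sidford A. Solving matrix games with near-optimal matvec complexity. Preprint, 2026.

[14] Johnson R, Zhang T. Accelerating stochastic gradient descent using predictive variance reduction[C]. *NIPS*, 2013.

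[15] Clarkson K L, Hazan E, Woodruff D P. Sublinear optimization for machine learning[J]. *Journal of the ACM*, 2012, **59**(5): Article 23.

[16] Warmuth M K, Liao J, Rätsch G. Totally corrective boosting algorithms that maximize the margin[C]. *ICML*, 2006.

[17] Csiszár I. I-divergence geometry of probability distributions and minimization problems[J]. *Annals of Probability*, 1975, **3**: 146-158.

[18] Pinelis I. Optimum bounds for the distributions of martingales in Banach spaces[J]. *Annals of Probability*, 1994, **22**: 1679-1706.
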